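# Exact uniform rates of kNN regressors for functional variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supremum error of the kNN kernel regression estimator with a regressor in a semi-metric space. Assume exponentially integrable errors and entropy bounds on the balls of probability about $k/n$. We show that the random part of the error then behaves like a maximum of independent Gaussian variables, one for each member of a largest disjoint family of such balls. This gives exact almost sure and almost complete constants, uniformly in $k$. The assumptions hold in the setting of Kudraszow and Vieu (2013), with their small ball factor bounded below. For kernels with $K(1)>0$, they also hold for very smooth Gaussian curves on sets of probability close to one. For the same kernels, Gaussian regressors in a Hilbert space with eigenvalues of order $j^{-a}$, $a>3/2$, and $k$ above a power of $\log n$, we obtain the sharp almost complete order $\sqrt{\log n/k}$ on the whole Cameron–Martin ball.

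*Keywords:* Functional data analysis; kNN regression; Law of the logarithm; Small ball probabilities; Uniform consistency

## 1. Introduction

A kNN smoother averages the responses over a ball whose radius adjusts to the local abundance of data. For regressors in $\mathbb R^q$, its uniform error is bounded through Vapnik–Chervonenkis arguments (Jiang, 2019; Portier, 2021; Bettinger et al., 2026). For kernel smoothers with a continuous positive design density, the exact constant in the uniform rate is known as well (Einmahl and Mason, 2000; Deheuvels and Mason, 2004; Varron and Van Keilegom, 2011).

Less is known for functional regressors. Pointwise and integrated errors are studied by Burba et al. (2009), Biau et al. (2010) and Györfi et al. (2026). The reference uniform result is Theorem 2 of Kudraszow and Vieu (2013), which builds on Ferraty et al. (2010). When the small ball probabilities factorize as $f(\chi)\phi(r)$ with $\phi$ regularly varying, it gives, on a set $S$ of entropy $\psi_S$,

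$$\sup_{\chi\in S}|\hat m_k(\chi)-m(\chi)|=O_{a.co.}\Big(\phi^{-1}(k/n)^b+\sqrt{\psi_S(\log n/n)/k}\Big).\tag{1.1}$$

Later work has added uniformity in $k$ (Kara et al., 2017; Bouzebda and Nezzal, 2022) and dependence (for instance Bouka, 2026). These results are upper bounds with unspecified constants. Moreover, regular variation excludes infinite-dimensional Gaussian regressors. For Brownian motion in $L^2$ and its Cameron–Martin ball, the second term of (1.1) does not even tend to zero.

Our aim is to replace (1.1) by a two-sided result that needs neither factorization nor regular variation. Under entropy conditions on the neighbourhoods themselves, Theorem 1 identifies the standardized random error as $\sqrt{2\log M}$ almost surely and $\sqrt{2\log(nM)}$ almost completely. Here $M$ is the largest number of disjoint balls of probability $2k/n$ centred in $S$. To our knowledge, no exact uniform constant was previously available in abstract spaces.

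We check the conditions for doubling measures with thin spherical shells (Proposition 2) and for two classes of Gaussian regressors (Proposition 3). For Brownian motion and its Cameron–Martin ball we obtain the sharp order but not the constant. Corollary 4 is the exact form of (1.1). Corollary 5 shows that, with Gaussian errors and a slightly more accurate factorization, a kNN estimator attains the minimax constant over Hölder classes.

## 2. The kNN functional regressor

### 2.1. General notations

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$. The space $(\mathcal F,d)$ is separable and semi-metric; in particular $d$ satisfies the triangle inequality. Let $\mu$ be the law of $X$ and fix a nonempty set $S\subset\mathcal F$. Write $B(\chi,r)$ for the closed ball and $\varphi_\chi(r)=\mu(B(\chi,r))$. The entropy $\psi_S(r)$ is the logarithm of the least number of closed balls of radius $r$, centred in $S$, that cover $S$.

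As in Chaudhuri and Dasgupta (2014), we index balls by their probability:

$$r_s(\chi)=\sup\{r:\varphi_\chi(r)\le s\},\qquad B_s(\chi)=B(\chi,r_s(\chi)),$$

with $B_s(\chi)=\emptyset$ for $s\le0$. The function $r_s$ is 1-Lipschitz. Three quantities describe $S$ at probability level $t$.

- $M_t$ is the largest number of pairwise disjoint balls $B_t(\chi)$, $\chi\in S$.
- $\Psi_t(\eta)$ is the $\eta$-entropy of $S$ for the semi-metric $\rho_t(\chi,\chi')=t^{-1}\sup_{s\le t}\mu(B_s(\chi)\triangle B_s(\chi'))$.
- $\Psi^{[\,]}_t(\eta)$ is the logarithm of the least number of pairs $A^-\subset A^+$ with $\mu(A^+\setminus A^-)\le\eta t$ such that every open or closed ball centred in $S$, of probability at most $t$, lies between the members of some pair.

A statement holds *almost completely* (a.co.) if the outer probabilities that it fails at rank $n$ are summable. The positive constants $C,c$ may change from line to line.

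### 2.2. The model and the estimate

For a known Borel link $L$, put $m(x)=E[L(Y)\mid X=x]$, $e=L(Y)-m(X)$ and $\sigma^2(x)=E[e^2\mid X=x]$. Let $H=H_{n,k}(\chi)$ be the least radius for which $B(\chi,H)$ contains at least $k$ of $X_1,\dots,X_n$. With $K_i=K(d(\chi,X_i)/H)$ and $w_i=K_i/\sum_{j\le n}K_j$, define

$$\hat m_k(\chi)=\sum_{i\le n}w_iL(Y_i),\qquad \tilde m_k(\chi)=\sum_{i\le n}w_im(X_i),\qquad V_k(\chi)=\sum_{i\le n}w_i^2\sigma^2(X_i).$$

Thus $\tilde m_k$ and $V_k$ are the mean and variance of the estimate $\hat m_k$ given the design. We compare the random error with a maximum of $M$ Gaussian variables through

$$\Delta_{n,k}(M)=\sup_{\chi\in S}\Big\{|\hat m_k(\chi)-\tilde m_k(\chi)|-\sqrt{2V_k(\chi)\log M}\Big\}.$$

## 3. Exact rates of uniform consistency

### 3.1. The hypotheses

Throughout, $\ell=\log(1/t)$.

**(H1)** For some $t_0>0$, each $\varphi_\chi$, $\chi\in S$, takes every value in $[0,t_0]$.

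**(H2)** $\sup_xE[\exp(c|e|)\mid X=x]<\infty$. For some $b>0$, $|m(x)-m(\chi)|\le Cd(x,\chi)^b$ for all $\chi\in S$ and $x\in\mathcal F$.

**(H3)** $K$ is nonincreasing on $[0,\infty)$, $K(0)=1$, and $K=0$ on $(1,\infty)$. For some $\theta\in(0,1]$ with $K(\theta)>0$, we have $\varphi_\chi(\theta r)\ge c\varphi_\chi(r)$ whenever $\chi\in S$ and $\varphi_\chi(r)\le t_0$.

**(H4)** There are $\gamma\in(0,1)$, $A\ge0$ and a nondecreasing function $\omega\ge0$, with $\omega(2t)\le C\omega(t)$ and $\omega(t)=o(\ell^{-A})$, such that for small $t$ and all $\eta>0$,

$$\Psi_t(\eta)\le C\ell\eta^{-\gamma}\ \text{ if }\omega(t)\le\eta\le1,\qquad \Psi^{[\,]}_t(\eta)\le C\ell\eta^{-\gamma}\ \text{ if }\omega(t)\le\eta\le\ell^{-A}.$$

**(H5)** For each fixed $\eta>0$, $\Psi_t(\eta)\le\log M_t+o(\ell)$ as $t\to0$.

Under (H1), for $0<s<t_0$, we have $\mu(B_s(\chi))=s$, hence $M_s\le1/s$, and spheres about $\chi$ of radius at most $r_s(\chi)$ are null. If $K(1)>0$, the last part of (H3) holds with $\theta=1$.

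The number of neighbours ranges over the integers $\mathcal K_n$ of an interval $[k_n^-,k_n^+]$, where

$$k_n^-/(\log n)^{1+2A}\to\infty,\qquad k_n^+/n\to0.\tag{3.1}$$

For almost sure limits we also require

$$\log(n/k_n^+)/\log\log n\to\infty.\tag{3.2}$$

### 3.2. Main result

**Theorem 1.** *Assume (H1)–(H4) and (3.1), and write $M=M_{2k/n}$.*

*(i) Almost completely, for all $k\in\mathcal K_n$ and $\chi\in S$, we have $V_k(\chi)\le C/k$ and*

$$|\tilde m_k(\chi)-m(\chi)|\le Cr_{2k/n}(\chi)^b,\qquad|\hat m_k(\chi)-\tilde m_k(\chi)|\le C\Big(\sqrt{\log n/k}+\omega(k/n)\Big).$$

*(ii) For every $\varepsilon>0$ and every sequence $k=k_n\in\mathcal K_n$,*

$$\sum_nP\Big(\Delta_{n,k}(nM)>-\varepsilon\sqrt{\log n/k}\Big)=\infty.$$

*If (H5) also holds, then for every $\varepsilon>0$, almost completely,*

$$\Delta_{n,k}(nM)\le\varepsilon\sqrt{\log n/k}+C\omega(k/n)\quad\text{for all }k\in\mathcal K_n.$$

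*(iii) Under (H5) and (3.2), almost surely and uniformly in $k\in\mathcal K_n$,*

$$\Delta_{n,k}(M)=o\Big(\sqrt{\log(n/k)/k}\Big)+O(\omega(k/n)).$$

The next two results verify the hypotheses. The first uses the shell modulus

$$\operatorname{sh}_t(\chi,\delta)=t^{-1}\sup_{0\le r\le r_t(\chi)}\{\varphi_\chi(r+\delta)-\varphi_\chi(r)\}.$$

**Proposition 2.** *Assume (H1) and the following conditions.*

- *(D1) $\inf_S\varphi_\chi(1)>0$, and $\varphi_\chi(2r)\le C\varphi_\chi(r)$ for $\chi\in S$, $r>0$.*
- *(D2) $\lim_{\delta\to0}\limsup_{t\to0}\sup_S\operatorname{sh}_t(\chi,\delta r_t(\chi))=0$.*
- *(D3) For some $\beta>0$ and some $\omega$ as in (H4) with $A=0$, we have $\operatorname{sh}_t(\chi,\delta)\le C\delta^\beta/t+\omega(t)$ for small $t$, $\chi\in S$ and $\delta\le r_t(\chi)$.*

*Then (H4) holds with $A=0$ and $8\omega$ in place of $\omega$, and (H5) holds. If $\mu(S)>0$, then $\log M_t=\ell+O(1)$.*

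**Proposition 3.** *Let $X$ be a nonzero centred Gaussian vector in a separable Banach space, with $d$ the norm distance. Let $\mathcal H_1$ be the unit ball of its Cameron–Martin space and put $I(r)=-\log P(\|X\|\le r)$.*

*(a) Suppose that $I(r^2)\le CI(r)$ for small $r$. For $R\ge1$ let*

$$S_R=\Big\{\chi:\ d\big(\chi,R\sqrt{1+I(2^{-j})}\,\mathcal H_1\big)\le2^{-j}\text{ for all }j\ge1\Big\}.$$

*Then $\mu(S_R)\to1$ as $R\to\infty$. Every $S$ with $\mathcal H_1\subset S\subset S_R$ satisfies (H1), (H4) and (H5) with $A=0$ and $\omega=0$, and $\log M_t\sim\ell$.*

*(b) Suppose that $\mathcal F$ is a Hilbert space and that the covariance eigenvalues are of order $j^{-a}$, with $a>3/2$. Every $S\subset\mathcal H_1$ satisfies (H1) and (H4) with $\omega=0$ and some $A=A(a)$. If $S$ is relatively compact for the Cameron–Martin norm, then (H5) holds and $\log M_t=o(\ell)$.*

We now return to the design assumptions behind (1.1).

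**(KV)** The functions $\varphi_\chi$, $\chi\in S$, vanish at $0$ and are continuous on a common neighbourhood of $0$. For some $b'>0$,

$$\sup_S|\varphi_\chi(r)/\phi(r)-f(\chi)|=O(r^{b'}),\qquad f_*=\inf_Sf>0.$$

The function $\phi$ is increasing, vanishes at $0$, has a bounded derivative near $0$, and is regularly varying at $0$ with index $\alpha$.

These conditions force $\alpha\ge1$. Put $\kappa_j=\alpha\int_0^1K(u)^ju^{\alpha-1}du$ and $\kappa=\sqrt{\kappa_2}/\kappa_1$.

**Corollary 4.** *Assume (KV) with $b'\ge b$, (H2), and (3.1) with $A=0$. Let $K$ be nonincreasing, with $K(0)=1$, $K=0$ on $(1,\infty)$ and $\kappa_1>0$. Put $h=\phi^{-1}(k/n)$ and $\sigma_*=\sup\sigma$. For every $\varepsilon>0$, almost completely, for all $k\in\mathcal K_n$,*

$$\sup_S|\hat m_k-m|\le Ch^b+(\kappa\sigma_*+\varepsilon)\sqrt{2(\psi_S(h)+\log n)/k}.$$

*Suppose that $\sigma$ is a positive constant. Then $\kappa\sigma$ cannot be lowered along any sequence $k_n\in\mathcal K_n$ with $h^b=o(\sqrt{\log n/k})$. Under (3.2), almost surely and uniformly in $k\in\mathcal K_n$,*

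$$\sup_S|\hat m_k-m|=\kappa\sigma\sqrt{2\psi_S(h)/k}+o\Big(\sqrt{\log(n/k)/k}\Big)+O(h^b).$$

*Always $\psi_S(h)\le\log(n/k)+O(1)$, with equality if $\mu(S)>0$.*

**Corollary 5.** *Let $0<b\le1$ and assume (KV) with $b'>b$. Suppose that $\mu\{\chi\in S:f(\chi)<(1+\varepsilon)f_*\}>0$ for all $\varepsilon>0$, and that $e\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X$. For $D>0$, let $\Sigma$ be the class of $m$ with $|m(x)-m(x')|\le Dd(x,x')^b$ on $\mathcal F$. Take $K(u)=(1-u^b)_+$, let $h_n$ solve*

$$nf_*\phi(h)\,\kappa_2D^2h^{2b}=2\sigma^2\log(1/\phi(h)),$$

*and set $k_n=\lceil nf_*\phi(h_n)\rceil$. Then, almost surely,*

$$\sup_{m\in\Sigma}\sup_S|\hat m_{k_n}-m|\le(1+o(1))Dh_n^b.$$

*For any estimators $T_n$ based on $(X_i,L(Y_i))_{i\le n}$ and any $\varepsilon>0$,*

$$\sup_{m\in\Sigma}P\Big(\sup_S|T_n-m|\ge(1-\varepsilon)Dh_n^b\Big)\to1.$$

### 3.3. Comments on the results

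*On the hypotheses.* Corollary 4 drops the summability condition (H6) of Kudraszow and Vieu (2013) and the smoothness of their kernel. It replaces their condition $(\log n)^2/k<\psi_S(\log n/n)<k/\log n$ by $k/\log n\to\infty$. Their (H6) implies $\psi_S(\log n/n)\ge c\log n$, so the corollary contains (1.1).

In this comparison we read their moment condition as an exponential moment, and their Hölder condition as applying to the neighbours of points of $S$. We also make explicit the bound $f_*>0$, without which (1.1) is false. To see this, let $X$ have density $|x|$ on $[-1,1]$, and take $Y=|X|$, $S=(0,1/2]$, the box kernel and $k\sim n^{2/3}$. The error near $0$ has order $n^{-1/6}$, whereas (1.1) would give $n^{-1/3}\sqrt{\log n}$.

Proposition 2 does cover that example. It applies, with $\omega=0$, to every doubling measure on a compact length space having more than one point. Indeed, annular decay (Buckley, 1999) and reverse doubling give $\varphi_\chi(r+\delta R)-\varphi_\chi(r)\le C\delta^\beta\varphi_\chi(R)$ for $r\le R\le\operatorname{diam}\mathcal F$ and $\delta\le1$. Such a design may be singular or have a vanishing density.

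*On the rates of convergence.* Under (KV), the almost complete order $\sqrt{\log n/k}$ cannot be improved, by Theorem 1(ii). The gains there are the constants, the range of $k$, and the almost sure order when $k=n^{1-o(1)}$. Corollary 5 extends to these abstract spaces the minimax constant of Korostelev (1993); see Gaïffas (2007) for real random designs.

For Gaussian regressors the gain is in the order itself. Take the box kernel and a constant $\sigma>0$, so that $V_k\sim\sigma^2/k$. Proposition 3(a) applies to the stationary processes with spectral density $\exp(-|u|^\nu)$, $\nu>0$, in the supremum norm on $[0,1]$, by Theorem 1.1 of Aurzada et al. (2008). This includes the squared exponential covariance. Under (H2), (3.1) and (3.2), on the sets of Proposition 3(a),

$$\sqrt{\frac{k}{2\log(n/k)}}\ \sup_S|\hat m_k-\tilde m_k|\to\sigma\quad\text{almost surely.}$$

Brownian motion in $L^2[0,1]$ falls under Proposition 3(b) with $a=2$. Here $\psi_{\mathcal H_1}(\log n/n)$ has order $n/\log n$, so (1.1) says nothing. Under (H2) and (3.1), Theorem 1 gives

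$$\sup_{\mathcal H_1}|\hat m_k-m|=O_{a.co.}\Big((\log(n/k))^{-b/2}+\sqrt{\log n/k}\Big).$$

The second term is the exact almost complete order of $\sup|\hat m_k-\tilde m_k|$. On Sobolev balls of order larger than one contained in $\mathcal H_1$, its exact constant is $\sigma\sqrt2$, the same as at a single point. As usual in such models, the bias bound dominates once $k$ exceeds a power of $\log n$.

## 4. Proofs

### 4.1. A general lemma

The following lemma treats a block of sample sizes and of values of $k$ at once. Its proof combines standard chaining and bracketing (see Massart, 2007, Chapter 6) with a representation of the kernel as an average of indicators of balls.

**Lemma 6.** *Assume (H1)–(H4). For every small $\varepsilon>0$ there are $\eta,\tau\in(0,1)$ with the following property. Let $N\ge1$ be an integer, $t\le\tau$ and $\zeta\ge1$. Put $p=Nt$ and $y=\ell+\zeta$, and suppose that $y\ell^{2A}\le\tau p$. With probability at least $1-e^{-\zeta}$, the following hold for all $n\in[N,2N]$, $k\in[p/4,p/2]$ and $\chi\in S$.*

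*Every open or closed ball $B$ centred at $\chi$, with $\mu(B)\le t$, satisfies*

$$\big|\#\{i\le n:X_i\in B\}-n\mu(B)\big|\le\varepsilon p.\tag{4.1}$$

*Moreover, with $C$ independent of $\varepsilon$,*

$$\Big|\sum_{i\le n}K_ie_i\Big|\le\Big(2(\Psi_t(\eta)+\zeta)\sum_{i\le n}K_i^2\sigma^2(X_i)\Big)^{1/2}+\varepsilon\sqrt{py}+Cp\,\omega(t).\tag{4.2}$$

**Proof.** Give $\{1,\dots,2N\}\times\mathcal F$ the product $\nu$ of counting measure and $\mu$. For a subset $E$, let $\#E$, $T(E)$ and $T^+(E)$ be the sums of $1$, $e_i$ and $|e_i|$ over the indices with $(i,X_i)\in E$. By (H2) and Bernstein's inequality, each of the following fails with probability at most $2e^{-z}$:

$$\begin{gathered}|T(E)-T(E')|\le C\big(\sqrt{\nu(E\triangle E')z}+z\big),\qquad|\#E-\nu(E)|\le C\big(\sqrt{\nu(E)z}+z\big),\\ \#E+T^+(E)\le C(\nu(E)+z).\end{gathered}\tag{4.3}$$

We shall choose $\eta=2^{-j_0}$ small, and then $\tau$ small in terms of $\eta$. Constants written $C$ depend on neither.

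(a) *Approximating the balls.* Put $\eta_j=2^{-j}$, and let $J$ be the largest integer with

$$\eta_J\ge\max\{\omega(t),(y/p)^{1/(1+\gamma)}\}.$$

Then $\eta_JN\ge1$, and $\eta_J\le\min(\eta,\ell^{-A})$ for small $\tau$.

Consider $E=\{1,\dots,n\}\times B$, where $B$ is centred at $\chi$ and has probability $s\le t$. The ball $B$ differs from $B_s(\chi)$ by a null set. For $j_0\le j\le J$, choose $\xi_j=\xi_j(\chi)$ in a fixed minimal $\eta_j$-net for $\rho_t$, with $\rho_t(\chi,\xi_j)\le\eta_j$. Round $s$ down to a multiple $s_j$ of $\eta_jt$, and $n$ down to a multiple $n_j$ of $\eta_jN$. Put

$$E_j=\{i\le n_j\}\times B_{s_j}(\xi_j),\qquad\text{so that}\quad\nu(E\triangle E_j)\le6\eta_jp.$$

Next take a pair $A^-\subset B\subset A^+$ from a fixed minimal family of brackets at precision $\eta_J$. Put $E_{J+1}=\{i\le n_J\}\times A^-$ and $E^+=\{i\le n_J+\eta_JN\}\times A^+$. Then $E_{J+1}\subset E\subset E^+$ and $\nu(E^+\setminus E_{J+1})\le6\eta_Jp$.

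(b) *Chaining.* By (H4), the pairs $(E_j,E_{j+1})$ range over a nonrandom family of size at most $\exp(Cy\eta_j^{-\gamma})$. So do the pairs $(E_{J+1},E^+)$, with $j=J$. Apply (4.3) to them with $z_j=C_1y\eta_j^{-\gamma}$. At level $j_0$, apply it also to the sets $E_{j_0}$ and to the cells

$$\{i\le n_{j_0}\}\times\big(B_{l\eta t}(\xi_{j_0})\setminus B_{(l-1)\eta t}(\xi_{j_0})\big),\qquad1\le l\le1/\eta.$$

For a large constant $C_1$, the total failure probability is at most $e^{-\zeta}/2$.

The choice of $J$ gives $z_j\le C_1\eta_jp$ for $j\le J$. Hence

$$|T(E_{j+1})-T(E_j)|\le C\sqrt{py}\,\eta_j^{(1-\gamma)/2},\qquad\#(E_j\triangle E_{j+1})\le C\eta_jp,$$

and $\#(E\setminus E_{J+1})+|T(E)-T(E_{J+1})|\le C\eta_Jp$. Also

$$\eta_Jp\le2p\,\omega(t)+2\sqrt{py}\,\tau^{(1-\gamma)/(2+2\gamma)}.$$

Summing over $j$, we obtain for small $\tau$

$$\#(E\triangle E_{j_0})\le C\eta p,\qquad|T(E)-T(E_{j_0})|\le C\eta^{(1-\gamma)/2}\sqrt{py}+Cp\,\omega(t).\tag{4.4}$$

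In addition, $|T|\le C\sqrt{py}$ on each cell, and $|\#E_{j_0}-\nu(E_{j_0})|\le\eta p$ for small $\tau$. This proves (4.1) with $C\eta$ in place of $\varepsilon$. In particular $B_t(\chi)$ contains at least $p/2$ observations and $B(\chi,0)$ fewer than $p/4$, so $0<H\le r_t(\chi)$.

(c) *The kernel weights.* For $0\le u<1$, the set $\{x:K(d(\chi,x)/H)>u\}$ is a ball centred at $\chi$ of probability at most $t$. Let $E^u$ be its product with $\{1,\dots,n\}$. With $K_i=0$ for $i>n$, we have $K_i=\int_0^11_{E^u}(i,X_i)\,du$. Define

$$G_i=\int_0^11_{E^u_{j_0}}(i,X_i)\,du.$$

Integrating (4.4) shows that $\sum|K_i-G_i|\le C\eta p$, and that $|\sum(K_i-G_i)e_i|$ obeys the second bound in (4.4).

The centre $\xi_{j_0}$ and the index $n_{j_0}$ do not depend on $u$. Thus $G$ is constant on each of $1/\eta$ cells and zero elsewhere. Round its values down to multiples of $\eta^2$, obtaining $G'$. This changes $\sum G_ie_i$ by at most $C\eta\sqrt{py}$. All possible $G'$ belong to a nonrandom family of at most $C_\eta e^{\Psi_t(\eta)}$ functions of $(i,X_i)$.

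By (H2), $E[|e|^l\mid X]\le l!(\sigma^2(X)+\eta)C_\eta^{l-2}/2$ for all $l\ge2$. Apply Bernstein's inequality given the design, with $z=\Psi_t(\eta)+\zeta+\log(4C_\eta)$. Outside an event of probability $e^{-\zeta}/2$, every $G'$ satisfies

$$\Big|\sum G'_ie_i\Big|\le\Big(2z\sum G_i'^2(\sigma^2(X_i)+\eta)\Big)^{1/2}+C_\eta z.$$

The inner sum is at most $\sum K_i^2\sigma^2(X_i)+C\eta p\le Cp$. For small $\tau$ we have $\log(4C_\eta)\le\eta\ell$, $z\le Cy\eta^{-\gamma}$ and $C_\eta z\le\eta\sqrt{py}$. Therefore (4.2) holds with $C\eta^{(1-\gamma)/2}$ in place of $\varepsilon$. Choosing $\eta$ small completes the proof. ∎

### 4.2. Proof of Theorem 1

(a) *The random bandwidth.* Apply (4.1) to the closed and open balls of radius $H$, which have the same probability. This gives

$$|n\varphi_\chi(H)-k|\le4\varepsilon k.\tag{4.5}$$

For small $\varepsilon$, it follows that $H\le r_{2k/n}(\chi)$ and that at most $2k$ weights are nonzero. Applying (4.1) to $B(\chi,\theta H)$ and using (H3) gives $\sum K_i\ge ck$. Hence $V_k\le C/k$, and (H2) gives the bias bound in (i).

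(b) *Almost complete upper bounds.* Fix a small $\delta>0$. Use Lemma 6 with $\varepsilon=\delta$, $N=n$ and $\zeta=(1+\delta)\log n$, for the $O(\log n)$ dyadic values of $t$ needed to cover $\mathcal K_n$. By (3.1) the lemma applies for large $n$, and the failure probabilities are summable.

Divide (4.2) by $\sum K_i$, and note that $2k/n\le t\le8k/n$. Since $\Psi_t(\eta)\le C_\eta\log n$, we obtain (i). Under (H5), $\Psi_t(\eta)\le\log M+o(\log n)$, because $M_t\le M_{2k/n}$. Consequently

$$\Delta_{n,k}(nM)\le C\sqrt{\delta\log n/k}+C\omega(k/n),$$

which is the upper bound in (ii).

(c) *Almost sure upper bound.* Now take $N=2^q$, $t=2^{-j}$ and $\zeta=\delta\ell$. By (3.2), the blocks needed to cover the pairs $(n,k)$ satisfy $j/\log q\to\infty$. Their failure probabilities $2^{-\delta j}$ are therefore summable over $(q,j)$. The Borel–Cantelli lemma and (H5) give, almost surely for large $n$ and all $k\in\mathcal K_n$,

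$$\Delta_{n,k}(M)\le C\sqrt{\delta\log(n/k)/k}+C\omega(k/n).$$

(d) *Lower bounds.* Let $(\Lambda,y)$ be $(\log(nM),\log n)$ for (ii), and $(\log M,\log(n/k))$ for (iii). In both cases $\Lambda\le2y$. Fix centres $\chi_1,\dots,\chi_M$ of disjoint balls of probability $2k/n$.

Condition on a design for which the conclusions of step (a) hold at these centres. Almost completely, this is the case for all $k\in\mathcal K_n$. The $M$ estimates then use disjoint sets of errors, so they are conditionally independent. Let $v_j$ be the value of $\sum K_i^2\sigma^2(X_i)$ at $\chi_j$. We seek the inequality

$$\Delta_{n,k}(e^\Lambda)\ge-C\sqrt{\delta y/k}.\tag{4.6}$$

It is immediate if $\Lambda\le4\delta y$, or if some $v_j\le\delta k$. Otherwise put $z=\Lambda-3\delta y$, and let $Z_j=v_j^{-1/2}\sum K_ie_i$ at $\chi_j$. By (H2),

$$\big|\log E[\exp(\lambda e)\mid X]-\lambda^2\sigma^2(X)/2\big|\le C|\lambda|^3$$

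for small $|\lambda|$. Thus, for fixed real $u$ and conditionally on the design,

$$z^{-1}\log E\exp(u\sqrt z\,Z_j)=u^2/2+O(\sqrt{z/k}).$$

Here $z\to\infty$ and $z/k\to0$ uniformly. The Gärtner–Ellis theorem applies along every sequence of such designs and indices. Hence, uniformly for large $n$,

$$P(Z_j>\sqrt{2z}\mid X_1,\dots,X_n)\ge e^{-z-\delta y}.$$

One such exceedance implies (4.6). So (4.6) fails with conditional probability at most $\exp(-Me^{-\Lambda+2\delta y})$.

In case (iii) this bound is $\exp(-(n/k)^{2\delta})$, which is summable over $n$ and $k\in\mathcal K_n$ by (3.2). In case (ii) it is $\exp(-n^{2\delta-1})$, so (4.6) has probability at least $1/n$ for large $n$. Since $\delta$ is arbitrary, the theorem follows. ∎

### 4.3. Proofs of Propositions 2 and 3

**Lemma 7.** *Assume (H1), $0<\eta\le1$ and $3t<t_0$. Suppose that $S$ is covered by $Q$ balls $B(\xi,\delta_\xi)$, $\xi\in S$, with $\operatorname{sh}_t(\xi,3\delta_\xi)\le\eta$. Then $\Psi_t(\eta)\le\log Q$ and $\Psi_t^{[\,]}(4\eta)\le\log(2Q/\eta)$.*

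**Proof.** Let $d(\chi,\xi)\le\delta=\delta_\xi$, and let $B$ be a ball with centre $\chi$, radius $r$ and probability $s\le t$. Then

$$B(\xi,r-2\delta)\subset B\subset B(\xi,r+\delta),\qquad r-2\delta\le r_t(\xi).$$

The probabilities of the inner and outer balls enclose $s$ and differ by at most $\eta t$. This gives $\rho_t(\chi,\xi)\le\eta$. With $l=\lfloor s/(\eta t)\rfloor$, it also gives $B_{(l-2)\eta t}(\xi)\subset B\subset B_{(l+2)\eta t}(\xi)$. ∎

**Proof of Proposition 2.** By (D1), $\varphi_\chi(\delta r)\ge c\delta^C\varphi_\chi(r)$ for $\delta\le1$. A packing argument then gives $\psi_S(\delta)\le C(1+\log(1/\delta))$.

Taking $\delta=r_t(\chi)$ in (D3) shows that $r_t(\chi)^\beta\ge ct$. For $2\omega(t)\le\eta\le1$ we may therefore apply Lemma 7 with $3\delta_\xi=(c\eta t)^{1/\beta}$. Both resulting entropies are at most $C(\ell+\log(1/\eta))$, which proves (H4).

Now fix $\eta$. By (D2), choose $\delta<1$ such that $\operatorname{sh}_t(\chi,3\delta r_t(\chi))\le\eta$ on $S$ for small $t$. Take a maximal family $(\xi_i)$ in $S$ with

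$$d(\xi_i,\xi_j)>\delta\min(R_i,R_j)\quad(i\ne j),\qquad R_i=r_t(\xi_i).$$

Since $r_t$ is 1-Lipschitz, the balls $B(\xi_i,\delta R_i/3)$ are disjoint. Each has probability at least $c\delta^Ct$, so the family has a finite size $Q$. By maximality the balls $B(\xi_i,\delta R_i)$ cover $S$, and Lemma 7 gives $\Psi_t(\eta)\le\log Q$.

Select disjoint balls $B(\xi_i,R_i)$ greedily, in decreasing order of radius. At most $M_t$ are selected. Each $B(\xi_j,\delta R_j)$ lies in $B(\xi_i,3R_i)$ for some selected $i$, and that ball has probability at most $Ct$. Hence $Q\le C\delta^{-C}M_t$ and $\mu(S)\le CtM_t$. These two inequalities give the remaining assertions. ∎

**Proof of Proposition 3.** We use four known facts, for which see Bogachev (1998) and Li and Shao (2001). Write $|\cdot|_{\mathcal H}$ for the Cameron–Martin norm and $\Phi$ for the standard normal distribution function.

- The function $\log\varphi_\chi$ is concave, and $\varphi_\chi\le\varphi_0$. Also $\varphi_\chi\ge e^{-|\chi|_{\mathcal H}^2/2}\varphi_0$.
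- (Borell) $P(d(X,\lambda\mathcal H_1)>r)\le\Phi(\sqrt{2I(r)}-\lambda)$.
- (Kuelbs and Li, 1993) $\psi_{\mathcal H_1}(2r)\le I(r)+1/2$ and $\psi_{\mathcal H_1}(r/\sqrt{2I(r)})\ge I(2r)-\log2$.
- (Khatri–Šidák) If $G$ is centred and jointly Gaussian with $X$, then $P(\|X\|\le r,|G|>u)\le\varphi_0(r)P(|G|>u)$.

In case (b), we also use the classical estimate $I(r)\asymp r^{-2/(a-1)}$.

*A shell estimate.* In both cases $-\log\varphi_\chi(r/4)\le CI(r)$ on $S$ for small $r$. In case (a), this follows from

$$-\log\varphi_\chi(2^{1-j})\le R^2(1+I(2^{-j}))/2+I(2^{-j}).$$

Concavity now gives the continuity of $\varphi_\chi$, and hence (H1).

For $0<\eta\le1$, define $r_*$ by $\varphi_0(r_*)=\eta t$, so that $I(r_*)=\ell+\log(1/\eta)$. On $[r_*/2,\infty)$ the slope of $\log\varphi_\chi$ is at most $CI(r_*)/r_*$. Put $\delta=c\eta r_*/I(r_*)$ and $w=\delta r_*$, with $c$ small. For all $r\ge0$ and $\chi\in S$,

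$$\max\Big\{\varphi_\chi(r+\delta),\ \varphi_\chi(\sqrt{r^2+w})\Big\}\le\max\{\eta t,(1+\eta)\varphi_\chi(r)\}.\tag{4.7}$$

Indeed, either the enlarged radius is at most $r_*$, or $r\ge r_*/2$ and the radius has increased by at most $\delta$.

*Proof of (a).* For $R>\sqrt2$, Borell's inequality gives

$$1-\mu(S_R)\le\sum_j\exp\{-(R-\sqrt2)^2(1+I(2^{-j}))/2\}.$$

The sum tends to zero as $R\to\infty$, because $I(2^{-j})\ge cj-C$.

The function $F(x)=I(e^{-x})$ is convex, by the theorem of Cordero-Erausquin et al. (2004) applied to finite intersections of slabs decreasing to the unit ball. Since $F(2x)\le CF(x)$ for large $x$, it grows at most polynomially, and convexity gives $F(x+o(x))\sim F(x)$.

For $r=2^{-j}$ and $\lambda=R\sqrt{1+I(r)}$, the first Kuelbs–Li bound gives $\psi_S(4r)\le I(r/(2\lambda))+1/2$. Thus $\psi_S(r)\le(1+o(1))I(r)$ as $r\to0$.

By (4.7), Lemma 7 applies with $\log Q=\psi_S(\delta/3)$. Writing $x=\log(1/r_*)$, we obtain

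$$\log Q\le(1+o(1))F\big(x+\log(1/\eta)+O(\log x)\big),\qquad F(x)=\ell+\log(1/\eta).$$

For fixed $\eta$ the bound is $(1+o(1))\ell$. For all $\eta$ it is at most $C\ell+C(1+\log(1/\eta))^C$, which proves (H4).

Finally define $r'$ by $I(r')=\ell-1/2$. On $\mathcal H_1$ we have $r_t(\chi)\le r'$, so $\log M_t\ge\psi_{\mathcal H_1}(2r')$. The second Kuelbs–Li bound, used at $r=2r'\sqrt{2\ell}$, gives

$$\log M_t\ge I(4r'\sqrt{2\ell})-\log2\sim\ell.$$

Together with $M_t\le1/t$, this proves $\log M_t\sim\ell$ and (H5).

*Proof of (b).* Here $w\asymp\eta I(r_*)^{-a}$. Let $\Gamma$ be the covariance operator, and use coordinates in its eigenbasis. Recall that an ellipsoid with semi-axes $O(j^{-q})$ has $r$-entropy $O(r^{-1/q})$.

Take $\chi,\chi'\in S$, and put $v=\chi'-\chi$ and $\varsigma=\|\Gamma^{1/2}v\|$. By the Cauchy–Schwarz inequality, $\|v\|^2\le\varsigma|v|_{\mathcal H}\le2\varsigma$. The Cameron–Martin formula gives, for any Borel set $U\subset B(0,r)$,

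$$\mu(\chi+U)\le\mu(U)^{1/2}\big(E[1_{\|X\|\le r}\,e^{2|G|}]\big)^{1/2},$$

where $G$ is centred, jointly Gaussian with $X$, and of variance at most one. Applying the Khatri–Šidák inequality to both factors yields

$$P\big(X\in B(\chi,r),\ |\langle v,X-\chi\rangle|>w/4\big)\le C\varphi_\chi(r)\exp\{-w^2/(64\varsigma^2)\}.\tag{4.8}$$

Suppose that $\varsigma\le cw/\sqrt{1+\log(1/\eta)}$. Let $s\le t$, and assume by symmetry that $r=r_s(\chi)\le r_s(\chi')$. Outside the event in (4.8), which has probability at most $\eta t$, every $x\in B_s(\chi)$ satisfies

$$\|x-\chi'\|^2\le r_s(\chi')^2+w.$$

By (4.7), $\mu(B_s(\chi)\setminus B_s(\chi'))\le2\eta t$. The two balls have equal probability, so $\rho_t(\chi,\chi')\le4\eta$.

The ellipsoid $\Gamma^{1/2}\mathcal H_1$ has semi-axes of order $j^{-a}$. Therefore

$$\Psi_t(4\eta)\le C\,I(r_*)\,\eta^{-1/a}(1+\log(1/\eta))^{1/(2a)}\le C\ell\eta^{-\gamma}\quad\text{for any }\gamma>1/a.$$

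If $S$ is relatively compact in $\mathcal H$, cover it first by finitely many Cameron–Martin balls of radius $\varepsilon$. The same calculation gives $\Psi_t(\eta)\le C_\varepsilon+C_\eta\varepsilon^{1/a}\ell$, so $\Psi_t(\eta)=o(\ell)$. This proves (H5). Centres of disjoint balls of probability $t$ are at $\rho_t$-distance $2$, so also $\log M_t\le\Psi_t(1/2)=o(\ell)$.

It remains to construct brackets. Since $a>3/2$, we can choose $q\in(0,(a-1)/2)$ with $a/2+q>1$. Put $\|x\|_\pm^2=\sum j^{\pm2q}x_j^2$. Then $E\|X\|_+^2<\infty$. By Fernique's theorem, $\Omega=\{\|x\|_+\le R'\}$ has probability at least $1-\eta t$ when $R'=C\sqrt{I(r_*)}$.

Take a net of $S$ for $\|\cdot\|_-$ of radius $w/(6R')$. Its entropy is at most $C(R'/w)^{\gamma_0}$, where $\gamma_0=1/(a/2+q)<1$. If $\xi$ is the net point attached to $\chi$, then $2|\langle\chi-\xi,x\rangle|\le w/3$ on $\Omega$.

Within $\Omega$, a ball $B$ centred at $\chi$ of probability $s\le t$ therefore lies between two sets $\{\|x-\xi\|^2\le u\}$ and $\{\|x-\xi\|^2\le u+w\}$, for some real $u$. Their probabilities $s_1\le s_2$ satisfy $s_1\le s+\eta t$ and $s_2\ge s-\eta t$. By (4.7), $s_2\le s_1+2\eta t$. With $l=\lfloor s/(\eta t)\rfloor$, it follows that

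$$B_{(l-4)\eta t}(\xi)\cap\Omega\subset B\subset B_{(l+4)\eta t}(\xi)\cup\Omega^c.$$

Hence $\Psi^{[\,]}_t(9\eta)\le C\ell^{a+1/2}\eta^{-\gamma_1}$ for any $\gamma_1\in(\gamma_0,1)$. Choose $\gamma\in(\max(\gamma_1,1/a),1)$ and $A=(a+1/2)/(\gamma-\gamma_1)$. Then (H4) holds. ∎

### 4.4. Proofs of Corollaries 4 and 5

**Proof of Corollary 4.** Under (KV), $f$ is bounded, (H1) holds, and $r_t(\chi)\asymp\phi^{-1}(t)$ uniformly on $S$. Moreover,

$$\varphi_\chi(ur)/\varphi_\chi(r)\to u^\alpha\qquad(r\to0),\tag{4.9}$$

uniformly in $\chi\in S$ and bounded $u\ge0$. This gives (D1), (D2) and (H3). For $r,\delta\le r_t(\chi)$, the bound on $\phi'$ gives

$$\varphi_\chi(r+\delta)-\varphi_\chi(r)\le C\delta+Ct\,\phi^{-1}(t)^{b'}.$$

So (D3) holds with $\omega(t)=C\phi^{-1}(t)^{b'}$, and Theorem 1 applies.

The number $\log M_{2k/n}$ lies between $\psi_S(Ch)$ and $\psi_S(ch)$. By (D1) it equals $\psi_S(h)+O(1)$. With Proposition 2, this gives the last assertion.

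Finally, integrate (4.1) over the level sets of $K^j$, and use (4.5) and (4.9). Almost completely, and uniformly in $\chi$ and $k$,

$$\sum K_i^j=k(\kappa_j+o(1)),\qquad j=1,2.\tag{4.10}$$

Thus $kV_k\le\kappa^2\sigma_*^2+o(1)$, with equality when $\sigma$ is constant. Substituting in Theorem 1 proves the corollary. ∎

**Proof of Corollary 5.** Regular variation gives $k_n=n^{2b/(\alpha+2b)+o(1)}$, so (3.1) and (3.2) hold. By (4.5), $H\le(1+o(1))h_n$ uniformly on $S$. On the neighbourhood we have $(d(\chi,X_i)/H)^b=1-K_i$. Therefore (4.10) bounds the bias, for every $m\in\Sigma$, by

$$(1+o(1))Dh_n^b(1-\kappa_2/\kappa_1).$$

The random error does not depend on $m$, and $\omega(k_n/n)=o(h_n^b)$. By Theorem 1(iii), its supremum is

$$(1+o(1))\,\kappa\sigma\sqrt{2\log(n/k_n)/k_n}=(1+o(1))Dh_n^b\kappa_2/\kappa_1.$$

Adding the two terms proves the upper bound.

For the lower bound we follow Korostelev's (1993) argument. Fix $\varepsilon\in(0,1)$ and put $h'=(1-\varepsilon)h_n$. In $\{\chi\in S:f(\chi)<(1+\varepsilon)f_*\}$, take a maximal family $\chi_1,\dots,\chi_Q$ with mutual distances above $(2+2^{1/b})h'$. That set has positive probability, so $Q\ge c/\phi(h_n)$.

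Put $g_j=D(h'^b-d(\chi_j,\cdot)^b)_+$. Since $b\le1$ and the supports are at least $2^{1/b}h'$ apart, every sum $\sum\pm g_j$ belongs to $\Sigma$.

Choose the signs independently and uniformly. Given the design, the $Q$ testing problems are independent. The best test for the $j$th sign errs with probability $\Phi(-a_j)$, where $a_j^2=\sigma^{-2}\sum_ig_j(X_i)^2$. By (4.1) and (4.9), with probability tending to one,

$$\max_ja_j^2\le2(1+o(1))(1+\varepsilon)(1-\varepsilon)^{\alpha+2b}\log(1/\phi(h_n)).$$

Because $\alpha\ge1$, we have $(1+\varepsilon)(1-\varepsilon)^{\alpha+2b}<1$, and so $\sum_j\Phi(-a_j)\to\infty$. The probability that any procedure finds all the signs thus tends to zero. A wrong sign of $T_n(\chi_j)$ causes an error of at least $Dh'^b\ge(1-\varepsilon)Dh_n^b$. ∎

## 5. Potential extensions

The upper bounds of Theorem 1 hold simultaneously in $\chi\in S$ and $k\in\mathcal K_n$. They therefore remain valid at any random point of $S$, and for any data-driven number of neighbours in $\mathcal K_n$, even one that varies with $\chi$. Two-stage procedures need results of this form.

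Three questions are left open. The first is the exact constant on the whole Cameron–Martin ball in Proposition 3(b), where we only obtain the order. The second is the range $1<a\le3/2$, which our bracketing argument does not reach. The third is the case $K(1)=0$ for infinite-dimensional Gaussian regressors, which (H3) does not cover.
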